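# Which Multiplier Rules Preserve Last-Iterate Convergence in Constrained MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning (RL) agents often replace the Lagrangian by a bounded mixture of rewards, passing the multipliers through a sigmoid or a softmax and lowering the weight of the task as the constraint weights rise. The large-scale agents of the optimistic method ReLOAD do this, although its convergence theorem concerns the unmodified Lagrangian. We determine exactly which smooth modifications of this kind preserve last-iterate convergence, locally and uniformly in the step size: a matrix computed from the rule must be the Hessian of a convex function. With one constraint, every monotone rule passes. With two or more and the usual multiplier update, every rule that varies the task weight fails. On a problem with three actions, ReLOAD's sigmoid rule misses the solution for all step sizes and almost all initializations. Under the softmax rule, even the time-averaged constraint violation can fail to vanish. Multiplying the constraint violations by the task weight repairs the softmax rule for any number of constraints.

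## 1 Introduction

Constrained RL is usually carried out as a game between a policy and a vector of Lagrange multipliers. Ordinary gradient play in this game oscillates. Moskovitz et al. (2023) proposed ReLOAD, which gives both players optimistic gradients, and established last-iterate convergence (LIC) for its convex form.

Large multipliers destabilize training, so implementations keep the reward weights bounded. With $N$ constraints, the large-scale ReLOAD agents optimize

$$\Big(N-\sum_{n=1}^N\sigma(\mu_n)\Big)r_0-\sum_{n=1}^N\sigma(\mu_n)r_n,\tag{1}$$

where $\sigma$ is the sigmoid. Zahavy et al. (2022) and Moskovitz et al. (2024) also use sigmoid weights, Roy et al. (2022) use a softmax, and Stooke et al. (2020) divide by one plus the multiplier. These devices look harmless, since rescaling a reward does not change its optimal policies. However, the scale depends on one player's state and is applied only to the other player's update.

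We ask which of these devices keep the convergence that optimism provides. To our knowledge the question has not been studied: existing LIC guarantees keep the task weight fixed (Appendix A). Our contributions are as follows. **(1)** We give a necessary and sufficient condition, covering all analytic reweightings and preconditioned multiplier updates (Theorem 3.1). **(2)** We show that the usual devices work with one constraint, as in the ReLOAD experiments, and fail with two. We also give a repair (Section 4). **(3)** We exhibit explicit three-action problems on which the sigmoid and softmax rules fail severely (Section 5).

## 2 Reinforcement Learning with Reweighted Constraints

Consider a finite discounted constrained MDP (CMDP) with task reward $r_0$, constraint rewards $r_1,\dots,r_N$ and thresholds $\theta$. Let $d_\pi$ be the normalized occupancy measure of $\pi$, let $v_n^\pi=\langle r_n,d_\pi\rangle$, and let $q_n^\pi$ be the action-value function of $r_n$. The problem is

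$$\max_\pi\ v_0^\pi\qquad\text{s.t.}\qquad g(\pi):=v^\pi_{1:N}-\theta\le0 .$$

### 2.1 Multiplier Rules

**Definition 2.1 (Multiplier Rule).** A *rule* consists of real-analytic maps $w=(w_0,\dots,w_N):U\to(0,\infty)^{N+1}$ and $M:U\to GL_N(\mathbb R)$ on an open convex set $U\subseteq\mathbb R^N$. Its *effective multiplier* $\lambda=w_{1:N}/w_0$ must be a diffeomorphism onto its image.

Write $\pi(\cdot|s)=\mathrm{softmax}\,\ell(s,\cdot)$ and $X=(\ell,\mu)$. Policy-based ReLOAD with the rule $(w,M)$ is

$$X^{k+1}=X^k+\eta\big(2F(X^k)-F(X^{k-1})\big),\tag{2}$$

$$F(X)=\Big(w_0(\mu)q_0^\pi-\sum_{n=1}^Nw_n(\mu)q_n^\pi,\ \ M(\mu)g(\pi)\Big).$$

A *run* is determined by the initial pair $(X^0,X^{-1})$ and is stopped if $\mu$ leaves $U$. The usual update has $M=I$. Differentiating through the weights gives $M=(Dw_{1:N})^\top$. A fixed ratio between the players' step sizes can be absorbed into $M$.

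### 2.2 Sound vs. Unsound Rules

We test a rule only on problems whose solution it can represent. Call a CMDP *regular* for the rule if its initial distribution has full support, its optimal policy $\pi^\star$ and optimal multiplier $\lambda^\star$ are unique, and $\lambda^\star=\lambda(\mu^\star)$ for some $\mu^\star\in U$. Then $\lambda^\star>0$ and $g(\pi^\star)=0$. We call $(\pi^\star,\mu^\star)$ the saddle point (SP).

**Definition 2.2 (Soundness).** A rule is *sound* if every regular CMDP has a neighborhood of its SP and an $\eta_0>0$ such that, for all $\eta\le\eta_0$, every run initialized in that neighborhood converges to the SP.

The neighborhood may be small and may depend on the problem. It may not shrink when the step size is reduced.

## 3 Optimization with a General Multiplier Rule

The policy learns from $r_0-\sum_n\lambda_nr_n$ at speed $w_0$. Measured on the policy's clock, the effective multiplier moves with velocity $\Gamma g(\pi)$, where

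$$\Gamma=w_0^{-1}\,D\lambda\,M .$$

We call $\Gamma$ the *gain*, and regard $\Gamma$ and $H=\Gamma^{-1}$ as functions of $\lambda$.

**Theorem 3.1 (Characterization).** *A rule is sound if and only if, at every point,*

* **(H1)** *$H$ is symmetric positive definite, and*
* **(H2)** *$\partial H_{ij}/\partial\lambda_l=\partial H_{il}/\partial\lambda_j$ for all $i,j,l$.*

These conditions say that locally $H=\nabla^2\Omega$ for a strongly convex $\Omega$. In the small-step limit, therefore, the sound rules are exactly mirror ascent up to a change of coordinates and a change of clock *shared by both players*.

Theorem 3.1 follows from the next three results. All proofs are in Appendix B.

### 3.1 Two Ways to Fail

A *simplex CMDP* is a regular CMDP with one state, $N+1$ actions, affinely independent constraint vectors $r_{1:N}(a)$, and a fully mixed $\pi^\star$. These form an open set in the space of rewards and thresholds.

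**Theorem 3.2 (Linear Instability).** *If (H1) fails somewhere, there is a nonempty open set of simplex CMDPs on each of which, for all sufficiently small $\eta$, almost no initial pair gives a run converging to the SP.*

If only (H2) fails, the linearization at the SP is that of mirror ascent and reveals nothing. The failure is nonlinear, and reducing the step size makes it easier to trigger.

**Theorem 3.3 (Nonlinear Instability).** *Suppose that (H1) holds everywhere and (H2) fails somewhere. There is a nonempty open set of simplex CMDPs, each with constants $c,C>0$, such that for all sufficiently small $\eta$:*

*(a) some run stays forever at distance between $c\sqrt\eta$ and $C\sqrt\eta$ from the SP;*

*(b) a nonempty open set of runs starts within $C\sqrt\eta$ of the SP and reaches distance $c$.*

Informally, optimism damps an oscillation at a relative rate of order $\eta^2$ per step. A violation of (H2), combined with skewness in the constraint rewards, amplifies an oscillation of size $A$ at a relative rate of order $\eta A^2$. Amplification wins once $A\gg\sqrt\eta$.

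### 3.2 Convergence

Under (H1) and (H2), the form $\sum_{i,j}H_{ij}(\lambda_j-\lambda_j^\star)\,d\lambda_i$ is closed. Since $U$ is convex, it equals $dW$ for a function $W$ on $U$ with $W(\mu^\star)=0$. This function satisfies

$$M^\top\nabla W=w_0(\lambda-\lambda^\star),\qquad \nabla^2W(\mu^\star)=D\lambda^\top H\,D\lambda\succ0.\tag{3}$$

With $d^\star(s)$ the state marginal of $d_{\pi^\star}$, define

$$E(X)=\sum_sd^\star(s)\,\mathrm{KL}\big[\pi^\star(\cdot|s)\,\|\,\pi(\cdot|s)\big]+W(\mu).$$

**Theorem 3.4 (Convergence).** *Assume (H1) and (H2), and fix a regular CMDP. Let $\mathcal B\subset U$ be a compact convex neighborhood of $\mu^\star$ on which $\nabla^2W\succ0$, and let $0<e<\min_{\partial\mathcal B}W$. For all sufficiently small $\eta$, every run with $\mu^0,\mu^{-1}\in\mathcal B$ and $E(X^0)\le e$ converges to the SP.*

By (3), a small ball always serves as $\mathcal B$, which gives soundness. If $U=\mathbb R^N$ and $\nabla^2W\succ0$ everywhere, then $W$ is coercive. In that case every initialization converges once $\eta$ is small enough, and we say that the rule *converges semiglobally*.

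## 4 Applying the Criterion to RL

**Corollary 4.1 (One Constraint vs. Several).**

*(a) For $N=1$, a rule is sound if and only if $\lambda'M>0$.*

*(b) For $N\ge2$ and $M=I$, a rule is sound if and only if $w_0$ is constant and $w_{1:N}=\nabla\psi$ with $\nabla^2\psi\succ0$.*

The table lists the main rules with $M=I$, writing $Z=1+\sum_n\lambda_n$. All of them are sound when $N=1$.

| Rule | $(w_0,\ w_n)$ | Gain $\Gamma$ | For $N\ge2$ |
|---|---|---|---|
| Lagrangian | $(1,\ \mu_n)$ | $I$ | sound |
| Capped | $(1,\ \lambda_{\max}\sigma(\mu_n))$ | $\lambda_{\max}\mathrm{diag}(\sigma'(\mu_n))$ | sound |
| Sigmoid (1) | $(N-\sum_j\sigma(\mu_j),\ \sigma(\mu_n))$ | $w_0^{-2}(I+\lambda\mathbf 1^\top)\mathrm{diag}(\sigma'(\mu_n))$ | fails (H1) |
| Softmax | $(1,\ e^{\mu_n})/Z$ | $Z\,\mathrm{diag}(\lambda)$ | fails (H2) |
| Normalized | $(1,\ \mu_n)/Z$ | $ZI$ | fails (H2) |

For the sigmoid, $\Gamma_{12}\ne\Gamma_{21}$ whenever $\mu_1\ne\mu_2$. In the last two rows, $\partial_2H_{11}\ne0=\partial_1H_{12}$. Differentiating through the sigmoid or softmax does not help, since both resulting gains are asymmetric.

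### 4.1 Repairing the Softmax

With several constraints and $M=I$, Corollary 4.1 shows that a sound rule with bounded weights has bounded effective multipliers. One extra factor removes this restriction.

**Corollary 4.2 (Repair).** *For every $N$, the softmax rule with $M=w_0I$ converges semiglobally on every regular CMDP. So does the unmodified sigmoid rule when $N=1$.*

The repaired update is

$$\mu^{k+1}=\mu^k+\eta\big(2w_0(\mu^k)g(\pi^k)-w_0(\mu^{k-1})g(\pi^{k-1})\big).$$

Its weights still sum to one, and it can represent every positive multiplier.

## 5 Examples

Both examples have one state, three actions and two constraints. In both, the uniform policy is the unique solution.

**A repelling solution for the sigmoid rule.** Let

$$r_0=(8.2,\ 34.3,\ 13.9),\quad r_1=(2,0,1),\quad r_2=(0,7,2),\quad\theta=(1,3).$$

Here $\lambda^\star=(4.1,4.9)$, which (1) represents with $\sigma(\mu^\star)=(0.82,0.98)$.

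**Theorem 5.1.** *On this CMDP, for all step sizes $\eta_\pi,\eta_\mu>0$ and almost every initial pair, the policy of ReLOAD with the sigmoid rule does not converge to $\pi^\star$.*

The pseudocode of Moskovitz et al. (2023) also clips $\mu$ at zero. Since $\mu^\star>0$, the SP is unstable with clipping as well.

**Persistent violation for the softmax rule.** For a scale $\Lambda>0$, let

$$r_0=\Lambda(7,-1,-6),\quad r_1=(2,-1,-1),\quad r_2=(-1,3,-2),\quad\theta=0 .$$

Here $\lambda^\star=\Lambda(4,1)$, and the third action is strictly feasible.

**Theorem 5.2.** *For every $R$ there is a $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$ and all $\eta\in(0,1]$, every run of the softmax rule with $M=I$, $X^{-1}=X^0$ and $|X^0|\le R$ satisfies*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\big(v_1^{\pi^k}-\theta_1\big)\ge1 .$$

Thus average-iterate convergence fails too, even from $X^0=0$, where the initial policy is optimal. The repaired rule converges on the same problem from the same point, for small $\eta$.

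## 6 Conclusion

A multiplier rule preserves LIC in the sense of Definition 2.2 exactly when its inverse gain is a positive definite Hessian. With one constraint this is only a sign condition, so single-constraint experiments cannot reveal the problem.

Our analysis uses tabular policies and exact values, and its positive part assumes regularity. For a general rule violating only (H2), we do not show that the nonconvergent runs have positive measure, or determine what eventually happens to the runs in Theorem 3.3(b). Theorem 5.2 gives a robust failure for the softmax. The corresponding question for the normalized rule remains open.

## A Additional Related Work

Since ReLOAD, LIC has been proved for policy-based optimistic methods (Ding et al., 2023; Li et al., 2026) and for regularized methods (Ding et al., 2023; Lu et al., 2026). Ramirez and Lacoste-Julien (2025) relate dual optimism to the augmented Lagrangian. These works give sufficient conditions for particular updates with a fixed task weight.

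Alvarez et al. (2004) characterize Hessian metrics by an integrability property that yields Bregman Lyapunov functions, and Mertikopoulos and Sandholm (2018) use such metrics in games. Our $W$ is a function of this kind. The proof of Theorem 3.4 combines it with Popov's (1980) argument and the occupancy weighting used by Ding et al. (2023). Our main contribution is the converse: without integrability, the algorithm itself fails on an open set of CMDPs.

Theorem 3.2 parallels the instabilities of circulatory mechanical systems (Kirillov, 2013), and its measure-zero step follows Lee et al. (2019). Hadiji and Sachs (2026) study linear stability of optimistic exponential weights in bimatrix games. Theorem 3.3 uses the classical instability at a $1{:}2$ resonance (Khazin and Shnol, 1991). The new step is to identify the resonant coefficient with the defect in (H2). Theorem 5.2 constructs a growing cycle in the manner of Shapley (1964). Balcan et al. (2012) show nonconvergence of multiplicative weights in nearly zero-sum games.

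## B Theoretical Results

### B.1 Impossibility Results

**Coordinates.** Choose affinely independent $g_0,\dots,g_N\in\mathbb R^N$, a fully mixed $\pi^\star$ with $\sum_a\pi^\star(a)g_a=0$, and $\lambda^\star\in\lambda(U)$. Set

$$r_{1:N}(a)=\theta+g_a,\qquad r_0(a)=\langle\lambda^\star,g_a\rangle+\text{const}.$$

Since $\lambda^\star>0$, a feasible policy is optimal exactly when $g(\pi)=0$, that is, when $\pi=\pi^\star$. An optimal multiplier must make all actions tie, so it equals $\lambda^\star$. This is therefore a simplex CMDP, and every simplex CMDP has this form.

Each fully mixed policy is $\pi(a)\propto\pi^\star(a)e^{\langle z,g_a\rangle}$ for a unique $z\in\mathbb R^N$. Put $\Phi(z)=\log\sum_a\pi^\star(a)e^{\langle z,g_a\rangle}$. With one state, action values equal rewards up to a constant. Hence (2) holds for $X=(z,\mu)$ with

$$F(z,\mu)=\big(-w_0(\lambda-\lambda^\star),\ M\nabla\Phi(z)\big).\tag{4}$$

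The covariance of $g_a$ under $\pi^\star$ is $\Sigma=\nabla^2\Phi(0)$. The Jacobian of $F$ at the SP has eigenvalues $\pm w_0\sqrt{-\nu}$, where $\nu$ ranges over the eigenvalues of $\Gamma\Sigma$.

Let $s_0,\dots,s_N$ be the vertices of a regular simplex with $|s_a|^2=N$ and $\langle s_a,s_b\rangle=-1$ for $a\neq b$. Under the uniform distribution they have mean $0$ and covariance $I$. Taking $g_a=\Sigma^{1/2}s_a$ realizes any $\Sigma\succ0$.

**Lemma B.1.** *If the linearization of (2) at the SP of a simplex CMDP has a characteristic root of modulus greater than one, the initial pairs whose runs converge to the SP form a null set.*

*Proof.* The map $T(X,X^-)=(X+\eta(2F(X)-F(X^-)),X)$ has Jacobian determinant $\pm\det(\eta DF(X^-))$. This is analytic and nonzero at the SP, hence nonzero almost everywhere. So preimages of null sets under $T$ are null.

Near a fixed point of a local diffeomorphism with an eigenvalue of modulus greater than one, the points whose forward orbits stay nearby lie in a $C^1$ submanifold of positive codimension (the center-stable manifold theorem; Shub, 1987, Theorem III.7). Every convergent run starts in one of the countably many iterated preimages of this submanifold. ∎

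**Proof of Theorem 3.2.** Choose $\lambda^\star$ where $\Gamma$ is not symmetric positive definite. Write $\Gamma=S+A$ with $S$ symmetric and $A$ skew. We find $\Sigma\succ0$ such that $\Gamma\Sigma$ has an eigenvalue $\nu\notin[0,\infty)$.

* If $u^\top Su<0$ for some $u$, then $\Gamma uu^\top$ has a negative eigenvalue. Take $\Sigma=uu^\top+\varepsilon I$ with $\varepsilon$ small.
* If $S\succ0$, then $A\ne0$. For $\Sigma=S^{-1}$, the matrix $\Gamma\Sigma$ is similar to $I+S^{-1/2}AS^{-1/2}$, which has nonreal eigenvalues.
* Otherwise $S\succeq0$ and $Su=0$ for some $u\ne0$, so $Au=\Gamma u\ne0$. For $\Sigma=(S+\varepsilon I)^{-1}$,
$$\mathrm{tr}\big[(\Gamma\Sigma)^2\big]=\|\Sigma^{1/2}S\Sigma^{1/2}\|_F^2-\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2 .$$
The first term is at most $N$. The second tends to infinity as $\varepsilon\to0$, because $\Sigma^{1/2}u=\varepsilon^{-1/2}u$. So some eigenvalue is nonreal.

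The Jacobian of $F$ then has an eigenvalue $\xi$ with positive real part, and this persists for nearby CMDPs. The equation $x^2-(1+2\eta\xi)x+\eta\xi=0$ has a root $1+\eta\xi+O(\eta^2)$, so Lemma B.1 applies for small $\eta$. ∎

For Theorem 3.3, we first study the flow of $F/w_0(\mu^\star)$.

**Lemma B.2 (An Amplified Mode).** *Under the hypotheses of Theorem 3.3, there is a nonempty open set of simplex CMDPs for which this flow has smooth local coordinates $b\in\mathbb C^N$, centered at the SP, with*

$$\dot b_n=b_n\Big(i\omega_n+\sum_jc_{nj}|b_j|^2\Big)+O(|b|^4).\tag{5}$$

*Moreover, $\omega_n>\omega_1>0$ and $\mathrm{Re}\,c_{11}>\max\{0,\mathrm{Re}\,c_{n1}\}$ for all $n\ge2$.*

*Proof.* **Step 1: the CMDP.** Choose $\lambda^\star$ where (H2) fails; necessarily $N\ge2$. With $m=\lambda-\lambda^\star$ and $\chi=w_0/w_0(\mu^\star)$, the flow is

$$\dot z=-\chi m,\qquad\dot m=\chi\,\Gamma\,\nabla\Phi(z).$$

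Substituting $(Qz,Qm)$ for $(z,m)$, with $Q$ invertible, preserves this form. It replaces $H$ by $Q^\top HQ$ and $g_a$ by $Q^\top g_a$. So we may assume $H=I$ at $m=0$, and we remain free to rotate.

At $m=0$ we have $\partial\Gamma=-\partial H$. Thus the tensor $T(u,u';v)=u^\top(\partial_v\Gamma)u'$ is symmetric in $u,u'$ but not totally symmetric. We claim that $T(u,u;v)\ne T(u,v;u)$ for some orthonormal pair. Otherwise the difference vanishes for all $u,v$, since it is linear in $v$ and zero at $v=u$. Polarization would then give

$$3T(u,u';v)=T(u,u';v)+T(u,v;u')+T(u',v;u),$$

making $T$ totally symmetric. After a rotation, therefore,

$$\partial_2\Gamma_{11}\ne\partial_1\Gamma_{12}\quad\text{at }m=0.\tag{6}$$

The cubic form $u\mapsto\mathbb E_a\langle u,s_a\rangle^3$ is odd and equals $N(N-1)\ne0$ at $s_0$. It is thus nonconstant on the unit sphere and has a nonzero tangential derivative somewhere. Rotating the simplex, we can arrange that $\mathbb E_a[s_{a,1}^2s_{a,2}]\ne0$.

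Take $\pi^\star$ uniform and $g_a=\mathrm{diag}(\omega)s_a$. Set $\omega_1=1$ and $\omega_2=2-\delta$, and fix $\omega_3,\dots,\omega_N>2$ so that $1,\omega_3,\dots,\omega_N$ are rationally independent. Then $\Sigma=\mathrm{diag}(\omega_n^2)$ and $\kappa:=\partial_1^2\partial_2\Phi(0)\ne0$.

**Step 2: the resonant terms.** In the variables $a_n=\omega_nz_n+im_n$, the linear part is $\dot a_n=i\omega_na_n$. We use Poincaré's normalization (Arnold, 1983, Chapter 5). A nonlinear monomial $a^p\bar a^q$ in equation $n$ can be removed whenever its divisor $\langle p-q,\omega\rangle-\omega_n$ is nonzero, by adding a multiple of that monomial to $a_n$. The other terms of equal or lower degree are unchanged.

At $\delta=0$, the only quadratic monomials with zero divisor are $\bar a_1a_2$ in equation 1 and $a_1^2$ in equation 2. Removing all the others gives

$$\dot a_1=ia_1+\alpha\bar a_1a_2+O(|a|^3),\qquad\dot a_2=i\omega_2a_2+\beta a_1^2+O(|a|^3),$$

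and $\dot a_n=i\omega_na_n+O(|a|^3)$ for $n\ge3$. The cubic coefficients stay bounded as $\delta\to0$, and $\alpha,\beta$ are continuous in $\delta$.

We compute $\alpha$ and $\beta$ at $\delta=0$. The quadratic terms that $\chi$ adds to equation $n$ are multiples of $a_n$, so they do not contribute. The relevant terms in equations 1 and 2 are

$$i\big(\partial_2\Gamma_{11}\,m_2z_1+4\,\partial_1\Gamma_{12}\,m_1z_2+\kappa z_1z_2\big)\quad\text{and}\quad i\big(\partial_1\Gamma_{12}\,m_1z_1+\tfrac\kappa2z_1^2\big).$$

Substituting $z_n=(a_n+\bar a_n)/(2\omega_n)$ and $m_n=(a_n-\bar a_n)/(2i)$ yields

$$\alpha=\tfrac14\partial_2\Gamma_{11}-\tfrac12\partial_1\Gamma_{12}+\tfrac{i\kappa}8,\qquad\beta=\tfrac14\partial_1\Gamma_{12}+\tfrac{i\kappa}8 .$$

By (6),

$$\mathrm{Im}(\alpha\beta)=\frac\kappa{32}\big(\partial_2\Gamma_{11}-\partial_1\Gamma_{12}\big)\ne0 .$$

**Step 3: detuning.** For $\delta\ne0$, the substitution

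$$a_1=b_1+\frac{i\alpha}\delta\bar b_1b_2,\qquad a_2=b_2-\frac{i\beta}\delta b_1^2,\qquad a_n=b_n\quad(n\ge3)$$

removes the two remaining quadratic terms. It adds $-i\alpha\beta/\delta$ to the coefficient of $|b_1|^2b_1$ in equation 1, and $2i\alpha\beta/\delta$ to that of $|b_1|^2b_2$ in equation 2. It leaves the cubic terms of the equations $n\ge3$ unchanged.

If all the $\omega_n$ are rationally independent, removing the cubic terms with nonzero divisor gives (5), with

$$\mathrm{Re}\,c_{11}=\frac{\mathrm{Im}(\alpha\beta)}\delta+O(1),\qquad\mathrm{Re}\,c_{21}=-\frac{2\,\mathrm{Im}(\alpha\beta)}\delta+O(1),$$

and $c_{n1}=O(1)$ for $n\ge3$. Choose such a $\delta$, small and of the same sign as $\mathrm{Im}(\alpha\beta)$. The stated inequalities follow.

For nearby CMDPs, $\Gamma\Sigma$ is still a product of symmetric positive definite matrices, by (H1), and has simple spectrum. So the frequencies remain real, the finitely many divisors used remain nonzero, and the $c_{nj}$ vary continuously. The inequalities therefore hold on an open set. ∎

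**Proof of Theorem 3.3.** Fix a CMDP from Lemma B.2. Place the SP at the origin, replace $F$ by $F/w_0(\mu^\star)$, and put $h=\eta w_0(\mu^\star)$. Let $L=DF(0)$, let $\varphi_h$ be the flow, and write $F^k=F(X^k)$. We consider runs with $X^{-1}=X^0$ while they stay near the origin.

**Step 1: the effect of optimism.** For small $h$, induction gives $|X^{k-1}|\le2|X^k|$ and $X^{k+1}-X^k=O(h|X^k|)$. Hence, for $k\ge1$, we have $X^k-X^{k-1}=hF^k+O(h^2|X^k|)$ and

$$F^k-F^{k-1}=hL^2X^k+O(h|X^k|^2+h^2|X^k|).$$

Comparing (2) with the Taylor expansion of $\varphi_h$ gives

$$X^{k+1}=\varphi_h(X^k)+\tfrac{h^2}2L^2X^k+O(h^2|X^k|^2+h^3|X^k|).$$

This form is preserved by smooth coordinate changes fixing the origin, so we may use (5). Put $I_n=|b_n|^2$, $I=\sum_nI_n$ and $B_{nj}=2\,\mathrm{Re}\,c_{nj}$. With a prime denoting the next iterate,

$$I_n'=(1+h\gamma_n)I_n+O\big(hI(I+h)^{3/2}\big),\qquad\gamma_n=\sum_jB_{nj}I_j-h\omega_n^2.\tag{7}$$

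**Step 2: an invariant cone.** Let $J=\sum_{n\ge2}I_n$. By Lemma B.2, we can fix $\varepsilon,c'>0$ such that, on the cone $J\le\varepsilon I_1$,

$$\gamma_n\le\gamma_1-c'(I_1+h)\quad(n\ge2),\qquad\tfrac12B_{11}I_1\le\gamma_1+h\omega_1^2\le2B_{11}I_1 .$$

Take $c_0$ and $h$ small. At points of the cone with $I_1\le c_0$, (7) gives

$$J'-\varepsilon I_1'\le-\varepsilon c'hI_1(I_1+h)+O\big(hI_1(I_1+h)^{3/2}\big)\le0 .$$

So a run in the cone stays there until $I_1$ exceeds $c_0$.

After decreasing $c_0$ if necessary, (7) also gives constants $0<c_1<C_1$, independent of $h$, with two properties on the cone. If $I_1\le c_1h$, then $I_1'\le I_1$. If $C_1h\le I_1\le c_0$, then $I_1'\ge(1+hB_{11}I_1/4)I_1$.

**Step 3: shooting.** Start at $b=(\sqrt t,0,\dots,0)$ with $t\in[c_1h/2,\,2C_1h]$. The first iterate is $\varphi_h(X^0)+O(h^2|X^0|)$. It lies in the cone and has $I_1=t(1+o(1))$ as $h\to0$.

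For $t=2C_1h$, the run reaches $I_1\ge c_0$ in finitely many steps. By continuity, runs from nearby initial pairs reach $I_1>c_0/2$. This proves (b).

Let $S_-$ be the set of $t$ for which some $k\ge1$ has $I_1^k<c_1h$, with $I_1^j<c_0$ for all $j\le k$. Define $S_+$ in the same way using $I_1^k>C_1h$. Both sets are relatively open, and each contains an endpoint. They are disjoint by Step 2. Since an interval is connected, some $t$ belongs to neither. One step cannot take $I_1$ from at most $C_1h$ to $c_0$, so this run has $c_1h\le I_1^k\le C_1h$ for all $k\ge1$. It stays in the cone, which proves (a). ∎

### B.2 Convergence Analysis

**Proof of Theorem 3.4.** Let $\Delta(\pi)=v_0^{\pi^\star}-v_0^\pi+\langle\lambda^\star,g(\pi)\rangle$, which is nonnegative by the saddle property. The performance difference identity (Kakade and Langford, 2002) states that

$$\sum_sd^\star(s)\big\langle q_n^\pi(s,\cdot),\,\pi(\cdot|s)-\pi^\star(\cdot|s)\big\rangle=v_n^\pi-v_n^{\pi^\star}.$$

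Together with (3) and $g(\pi^\star)=0$, it gives

$$\langle\nabla E,F\rangle=w_0\big(v_0^\pi-v_0^{\pi^\star}-\langle\lambda,g\rangle\big)+w_0\langle\lambda-\lambda^\star,g\rangle=-w_0\Delta(\pi).\tag{8}$$

Write $p(X)=(\pi,\mu)$, and let $D_E$ be the Bregman divergence of $E$. For points with multipliers in $\mathcal B$, the map $F$ is bounded and Lipschitz in $p(X)$, the function $E$ is nonnegative and Lipschitz, and

$$c|p(Y)-p(X)|^2\le D_E(Y;X)\le C|Y-X|^2 .$$

The lower bound uses Pinsker's inequality, $\min_sd^\star(s)>0$, and strong convexity of $W$ on $\mathcal B$.

Put $Y^k=X^k-\eta F^{k-1}$, so that $Y^{k+1}=Y^k+\eta F^k$. Let $A_k=D_E(Y^{k+1};X^k)$ and $B_k=D_E(Y^k;X^k)$. By (8),

$$E(Y^{k+1})-E(Y^k)=A_k-B_k-\eta w_0(\mu^k)\Delta(\pi^k).$$

For $k\ge1$, the triangle inequality through $p(Y^k)$ gives

$$|p(X^k)-p(X^{k-1})|^2\le C(B_k+A_{k-1}).\tag{9}$$

Since $Y^{k+1}-X^k=\eta(F^k-F^{k-1})$, we get $A_k\le\frac14(B_k+A_{k-1})$ for small $\eta$. Therefore

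$$E(Y^{k+1})+A_k\le E(Y^k)+A_{k-1}-\tfrac12(A_{k-1}+B_k)-\eta w_0(\mu^k)\Delta(\pi^k).\tag{10}$$

These estimates require the multipliers to stay in $\mathcal B$. Fix $e'$ with $e<e'<\min_{\partial\mathcal B}W$. Initially $E(Y^1)+A_0\le e+O(\eta)\le e'$. The set $\{\mu\in\mathcal B:W\le e'\}$ has positive distance from $\partial\mathcal B$, and both $X^k$ and $Y^{k+1}$ lie within $O(\eta)$ of $Y^k$. So (10) holds for every $k\ge1$ by induction.

Summing (10) and using (9) shows that $\Delta(\pi^k)\to0$ and $p(X^k)-p(X^{k-1})\to0$. Hence $F^k-F^{k-1}\to0$, and the multiplier update gives $g(\pi^k)\to0$. Every limit point of $\pi^k$ is thus feasible and optimal, so $\pi^k\to\pi^\star$.

Finally, let $\bar\lambda$ be a limit point of $\lambda(\mu^k)$, and write $q_\lambda=q_0^{\pi^\star}-\sum_n\lambda_nq_n^{\pi^\star}$. Logit differences within the support of $\pi^\star(\cdot|s)$ converge, so $q_{\bar\lambda}(s,\cdot)$ is constant on that support.

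Every solvable linear program has a strictly complementary optimal pair (Goldman and Tucker, 1956). By regularity, the occupancy program has unique primal and dual solutions. Hence the maximizers of $q_{\lambda^\star}(s,\cdot)$ are exactly the support of $\pi^\star(\cdot|s)$. For small $t>0$, the policy $\pi^\star$ is therefore greedy for $q_{\lambda^\star+t(\bar\lambda-\lambda^\star)}$, which makes $\lambda^\star+t(\bar\lambda-\lambda^\star)$ an optimal multiplier. Uniqueness gives $\bar\lambda=\lambda^\star$. ∎

**Proof of Corollary 4.1.** For $N=1$, (H2) is vacuous and (H1) reads $\lambda'M>0$.

Let $N\ge2$ and $M=I$. If the rule is sound, (3) shows that $w_{1:N}-\lambda^\star w_0$ is a gradient for every $\lambda^\star$ in the open set $\lambda(U)$. Taking differences, $w_0e_n$ is a gradient for each coordinate vector $e_n$. Thus $\partial_jw_0=0$ whenever $j\ne n$, so $w_0$ is constant. Then $Dw_{1:N}=w_0^2\Gamma$ is symmetric positive definite, which gives $\psi$.

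Conversely, for such weights $H=w_0\,\partial\mu/\partial\lambda$ is symmetric positive definite. It satisfies (H2) by equality of mixed partial derivatives. ∎

**Proof of Corollary 4.2.** Both rules satisfy (H1) and (H2) on $U=\mathbb R^N$. For the repaired softmax, $\Gamma=\mathrm{diag}(\lambda)$ and (3) gives $\partial_nW=e^{\mu_n}-\lambda_n^\star$. For the sigmoid with $N=1$, it gives $W'=(1+\lambda^\star)\sigma(\mu)-\lambda^\star$. In both cases $\nabla^2W\succ0$ everywhere. ∎

### B.3 Analysis of the Examples

**Proof of Theorem 5.1.** The vectors $g_a$ are $(1,-3)$, $(-1,4)$ and $(0,-1)$, and $r_0=4.1r_1+4.9r_2$. In (4),

$$f(\mu):=w_0(\lambda-\lambda^\star)=(I+\lambda^\star\mathbf 1^\top)\big(\sigma(\mu)-\sigma(\mu^\star)\big).$$

At the SP,

$$3\Sigma\,Df=\begin{pmatrix}2&-7\\-7&26\end{pmatrix}\begin{pmatrix}5.1&4.1\\4.9&5.9\end{pmatrix}\begin{pmatrix}0.1476&0\\0&0.0196\end{pmatrix}.$$

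This matrix has trace $-1.11304$ and determinant $0.0867888$, so its eigenvalues are real and negative. For an eigenvalue $\nu<0$ of $\Sigma\,Df$, the characteristic polynomial of the linearized recursion has the factor

$$x^2(x-1)^2+\eta_\pi\eta_\mu\nu(2x-1)^2 .$$

It is negative at $x=1$, so it has a root $x>1$. Lemma B.1 applies, with $\eta=\eta_\pi$ and $M=(\eta_\mu/\eta_\pi)I$.

It remains to pass from the pair to the policy. If $\pi^k\to\pi^\star$, then $z^k\to0$ and $2f(\mu^k)-f(\mu^{k-1})\to0$. This forces $f(\mu^k)\to0$ and hence $\mu^k\to\mu^\star$. So the policy converges to $\pi^\star$ only on the null set of Lemma B.1. ∎

**Proof of Theorem 5.2.** Name the actions $A,B,C$, with $g_A=(2,-1)$, $g_B=(-1,3)$ and $g_C=(-1,-2)$. We use $X=(z,\mu)$ and call $\langle z,g_a\rangle$ the score of $a$. Constants depend only on $R$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in $\eta\le1$ and in the scales $S$ below.

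Fix an index $k$, and for $l>k$ let $t=\eta(l-k)$ be the elapsed time. Summing (2) gives

$$z^l=z^k+\Lambda\tau^l(4,1)-\eta\sum_{j=k}^{l-1}w^j_{1:2}+O(1),\qquad\mu^l=\mu^k+\eta\sum_{j=k}^{l-1}g(\pi^j)+O(1),\tag{11}$$

where $w^j=w(\mu^j)$ and $\tau^l=\eta\sum_{j=k}^{l-1}w_0^j+\eta(w_0^{l-1}-w_0^{k-1})$.

For $S\ge1$, call $k$ *$S$-primed* if $|X^k|\le C_0S$ and $\tau^l\ge c_0S$ whenever $t\ge2S$. For $k=0$ we have $\tau^l\ge\eta\sum_{j=1}^{l-1}w_0^j$, and $\mu$ is bounded over bounded times. So the index $0$ is $1$-primed for suitable constants $C_0\ge20$ and $c_0\le1/3$. We show that an $S$-primed index is followed by an $S'$-primed index with $S'\ge c_0\Lambda S/6$.

**Step 1: overshoot.** For $2S\le t\le\sqrt\Lambda S$, (11) gives $z^l=\Lambda\tau^l(4,1)+O(\sqrt\Lambda S)$. The scores at $(4,1)$ are $(7,-1,-6)$, so $A$ leads by at least $c\Lambda S$. Hence $\mu^l=t(2,-1)+O(S)$, and $w_0^l+w_2^l\le2e^{-t}$ once $t$ exceeds a constant multiple of $S$.

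Let $\tau$ be the last value of $\tau^l$ in this interval. Then $c_0S\le\tau=O(S)$. From that index until $t=\Lambda\tau$, induction in (11) gives

$$X^l=(4\Lambda\tau-t,\ \Lambda\tau,\ 2t,\ -t)+O(S).$$

Indeed, along this segment $A$ still leads by $c\Lambda S$ and $w_0+w_2\le2e^{-t}$. The neglected weights and probabilities therefore sum to $o(1)$, even after multiplication by $\Lambda$.

Put $S'=\Lambda\tau/6$. At time $6S'+O(1)$, the run is at $S'(p_0+o(1))$, where $p_0=(18,6,12,-6)$.

**Step 2: return.** Divide space and time by $S'$. Up to $o(1)$, the run follows this polygon:

| Leading action | Leading weight | Velocity | Duration | Endpoint |
|---|---|---|---|---|
| $A$ | $w_1$ | $(-1,0,2,-1)$ | $10$ | $(8,6,32,-16)$ |
| $B$ | $w_1$ | $(-1,0,-1,3)$ | $12$ | $(-4,6,20,20)$ |
| $B$ | $w_2$ | $(0,-1,-1,3)$ | $6$ | $(-4,0,14,38)$ |
| $C$ | $w_2$ | $(0,-1,-1,-2)$ | $18.5$ | $(-4,-18.5,-4.5,1)$ |

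To justify this, stop the run if $\max_n\mu_n$ falls below $S'/2$. Until then $\Lambda w_0\le\Lambda e^{-S'/2}=o(1)$. By (11), any sequence of rescaled paths with $\Lambda\to\infty$ has a subsequence converging uniformly to a Lipschitz path. Away from ties, the velocity of this limit is determined by the leading action and weight, as in the table.

At each of the three corners exactly one player has a tie. The velocity across that tie depends only on the other player and is nonzero, so the limit crosses immediately. The limit is thus the polygon. On the polygon $\max_n\mu_n\ge1$, so the stopping condition is never met.

**Step 3: the next cycle.** Restart (11) at the last endpoint. For $t\le2S'$, the score of $B$ minus that of $A$ is

$$-3z_1+4z_2\le-62S'+3t+o(S'),$$

because the task term contributes $-8\Lambda\tau^l\le8\Lambda w_0^{k-1}=o(1)$. So $B$ has negligible probability, and

$$\mu_1\le-4.5S'+2t+o(S'),\qquad\mu_2\le S'-t+o(S').$$

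For $1.5S'\le t\le2S'$, both are at most $-S'/3$, so $w_0=1-o(1)$. Consequently $\tau^l\ge S'/3$ whenever $t\ge2S'$. The endpoint has norm less than $20S'$, so its index is $S'$-primed.

For large $\Lambda$ these steps repeat forever, with scales $S_{i+1}\ge c_0\Lambda S_i/6$. The point $S_i(p_0+o(1))$ is reached at an index $K_i$ with $\eta K_i=(6+o(1))S_i$. By (11),

$$\frac1{K_i}\sum_{k<K_i}\big(v_1^{\pi^k}-\theta_1\big)=\frac{\mu_1^{K_i}+O(1)}{\eta K_i}=2+o(1).$$

Since $K_i\to\infty$, the theorem follows. ∎
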